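\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EBC}{\mathsf{EBC}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Continuous Dual Attainment for Fixed-Reference
Entropy-Regularized Wasserstein Barycenters}
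\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Wasserstein barycenters regularized by entropy relative to a
prescribed measure on the barycenter space.  Gamage recently proved that, for
continuous costs on compact metric spaces, the dual problem has a continuous
maximizer, and that every maximizing sequence can be improved to one with a
uniformly convergent subsequence.  We give a short proof of both statements
that needs no a priori estimates on the potentials.  An explicit continuous
map sends each tuple of probability measures to an admissible family of
potentials, and one chain of inequalities shows that every admissible family
is matched or improved by a family in its image.  The dual problem thus
reduces to maximizing a continuous function on a compact set.  Strong duality
and primal existence are not used, and both follow from the result.
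\end{abstract}

\section{Introduction}\label{sec:introduction}

A Wasserstein barycenter is an average of probability measures in the sense
of optimal transport.  It is a measure to which the inputs can be moved at the
least total weighted cost \cite{agueh}.

In computations one usually penalizes the transport plans by their relative
entropy, so that scaling algorithms apply \cite{benamou,cuturi}.  In the
\emph{fixed-reference} model, the entropy of the plan leaving the input
$\nu_i$ is measured against $\nu_i\otimes\eta$, where $\eta$ is a given
probability measure on the barycenter space.

Li, Genevay, Yurochkin, and Solomon derived the dual of this model and showed
that there is no duality gap \cite{li}.  Gamage then proved that the dual has
a continuous maximizer whenever the spaces are compact and metric and the
costs are continuous \cite[Theorem~5.3]{gamage}.  Like the two-marginal
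argument of Di Marino and Gerolin \cite{dimarino}, that proof rests on
estimates for entropic transforms.  It establishes bounds and moduli of
continuity for two transforms, and it controls the additive constants of a
maximizing sequence by H\"older's inequality, a choice of gauge, and a bound
drawn from the dual values.  It concludes with the Arzel\`a--Ascoli theorem.
For smooth costs on a compact convex Euclidean domain with Lebesgue reference
measure, Chizat had earlier obtained a maximizer of a reduced dual
\cite[Proposition~2.6]{chizat}.  That route passes through a primal minimizer,
its first-order condition, and the existence and stability of two-marginal
Schr\"odinger potentials.

This paper proves Gamage's theorem in full by a shorter argument.  We replace
each source potential $\phi_i$ by the probability measure proportional to
$e^{\phi_i/\epsilon}\nu_i$, and we rebuild all the potentials from these
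measures alone.  The discarded masses cancel when the old and new dual values
are compared, and the new value is at least the old one.  The rebuilding
formula is defined and continuous on the whole compact space of tuples of
probability measures, so a maximizer exists.

The ingredients have earlier sources.  The rebuilding formula is one sweep of
the iterative Bregman projections of Benamou, Carlier, Cuturi, Nenna, and
Peyr\'e \cite{benamou}, whose two halves are the transforms of \cite{gamage}.
Such sweeps are known to improve the dual value; see
\cite[Proposition~1]{chizat-vaskevicius} for a quantitative version.  We use
the arithmetic--geometric mean inequality as in \cite[Lemma~5.2]{gamage}.
Viewing the scaling factors as measures goes back at least to Beurling's work
on the Schr\"odinger system \cite{beurling}, and Feydy et al.\ use this change
of variables for symmetric entropic transport \cite{feydy}.  Our contribution
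is the observation that running the sweep from normalized measures gives
attainment directly.

Sections~\ref{sec:transport}--\ref{sec:duality} fix the notation and state the
primal and dual problems.  Section~\ref{sec:attainment} contains the whole
proof of attainment.  Section~\ref{sec:optimality} deduces the primal--dual
relations, and Section~\ref{sec:conclusions} concludes.

\section{Transport Plans and Relative Entropy}\label{sec:transport}

For a compact metric space $X$, let $C(X)$ be the space of continuous real
functions with the uniform norm, and let $\P(X)$ be the space of Borel
probability measures with the topology of weak convergence.  We use the
standard fact that $\P(X)$ is compact and metrizable
\cite[Chapter~II, Section~6]{parthasarathy}.

Given $\mu\in\P(X)$ and $\nu\in\P(Y)$, we write $\Pi(\mu,\nu)$ for the set of
\emph{transport plans}, that is, measures in $\P(X\times Y)$ with marginals
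$\mu$ and $\nu$.  The relative entropy of two probability measures is
\[
\KL(\gamma\mid\xi):=\int\log\frac{\mathrm d\gamma}{\mathrm d\xi}\dd\gamma
\]
if $\gamma\ll\xi$, and $+\infty$ otherwise.  It is nonnegative, and it
vanishes exactly when $\gamma=\xi$.

\section{The Fixed-Reference Barycenter Problem}\label{sec:barycenter}

Throughout, $X_1,\ldots,X_p$ and $Y$ are compact metric spaces, with $p\ge2$.
The data are measures $\nu_i\in\P(X_i)$ and $\eta\in\P(Y)$, costs
$c_i\in C(X_i\times Y)$, weights $\lambda_i>0$ with $\sum_i\lambda_i=1$, and a
parameter $\epsilon>0$.  We put $\xi_i:=\nu_i\otimes\eta$.  Sums and products
run over $1,\ldots,p$.

\begin{definition}[Primal Problem]\label{def:primal}
A tuple $\bgamma=(\gamma_1,\ldots,\gamma_p)$ is \emph{feasible} if there is
$\nu\in\P(Y)$ such that $\gamma_i\in\Pi(\nu_i,\nu)$ for all $i$.  We denote by
$\EBC_{\epsilon,\eta}$ the infimum over feasible tuples of
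\[
\mathcal F_\epsilon(\bgamma)
:=\sum_i\lambda_i
\left[\int_{X_i\times Y}c_i\dd\gamma_i+\epsilon\KL(\gamma_i\mid\xi_i)\right].
\]
The measure $\nu$ of a minimizing tuple is called a \emph{barycenter}.
\end{definition}

\section{Dual Formulation}\label{sec:duality}

The admissible potentials form the space
\[
\A_C:=\Bigl\{(\bphi,\bpsi)\in\prod_iC(X_i)\times C(Y)^p:
\ \sum_i\lambda_i\psi_i=0\text{ on }Y\Bigr\},
\]
which we equip with the uniform norm.  The dual problem of \cite{li,gamage} is
to maximize over $\A_C$ the continuous functional
\[
J_\epsilon(\bphi,\bpsi)
:=\sum_i\lambda_i\left[\int_{X_i}\phi_i\dd\nu_i
-\epsilon\int_{X_i\times Y}
e^{(\phi_i(x)+\psi_i(y)-c_i(x,y))/\epsilon}\dd\xi_i(x,y)\right].
\]

Dividing the costs and the potentials by $\epsilon$ preserves $\A_C$ and turns
$J_\epsilon/\epsilon$ into $J_1$.  It is therefore enough to prove attainment
for $\epsilon=1$.  In that case, with the positive continuous kernels
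$k_i:=e^{-c_i}$,
\begin{equation}\label{eq:dual}
\begin{aligned}
J_1(\bphi,\bpsi)&=\sum_i\lambda_i\int_{X_i}\phi_i\dd\nu_i-E(\bphi,\bpsi),\\
E(\bphi,\bpsi)&:=\sum_i\lambda_i\int_{X_i\times Y}
e^{\phi_i(x)+\psi_i(y)}k_i(x,y)\dd\xi_i(x,y).
\end{aligned}
\end{equation}

\section{Existence of Continuous Dual Maximizers}\label{sec:attainment}

Take $\epsilon=1$, and let $\M$ be the compact metrizable space
$\prod_i\P(X_i)$.  For $\alpha=(\alpha_1,\ldots,\alpha_p)\in\M$, define
\begin{align*}
A_i^\alpha(y)&:=\int_{X_i}k_i(x,y)\dd\alpha_i(x),
&G^\alpha&:=\prod_j(A_j^\alpha)^{\lambda_j},\\
\psi_i^\alpha&:=\log\frac{G^\alpha}{A_i^\alpha},
&\phi_i^\alpha(x)&:=-\log\int_Yk_i(x,y)e^{\psi_i^\alpha(y)}\dd\eta(y),
\end{align*}
and set $\Phi(\alpha):=(\bphi^\alpha,\bpsi^\alpha)$.

\begin{lemma}[Continuity]\label{lem:continuity}
The map $\Phi$ is continuous from $\M$ to $\A_C$.
\end{lemma}

\begin{proof}
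The kernels are positive and uniformly continuous, so the functions above are
well defined and continuous.  The definition of $G^\alpha$ gives
$\sum_i\lambda_i\psi_i^\alpha=0$.  Hence $\Phi(\alpha)\in\A_C$.

Let $\alpha^n\to\alpha$ in $\M$.  Whenever $y_n\to y$ in $Y$,
\[
|A_i^{\alpha^n}(y_n)-A_i^\alpha(y_n)|
\le2\|k_i(\cdot,y_n)-k_i(\cdot,y)\|_\infty
+|A_i^{\alpha^n}(y)-A_i^\alpha(y)|\longrightarrow0.
\]
Since $Y$ is compact, it follows that $A_i^{\alpha^n}\to A_i^\alpha$
uniformly.  The potentials are obtained from the $A_j^\alpha$ by logarithms of
positive continuous functions, linear combinations, exponentials, and
integration against $k_i\dd\eta$.  On compact spaces each of these operations
is continuous for the uniform norm.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $(\bphi,\bpsi)\in\A_C$.  Put $Z_i:=\int e^{\phi_i}\dd\nu_i$ and
$\alpha_i:=Z_i^{-1}e^{\phi_i}\nu_i$.  Then
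$J_1(\bphi,\bpsi)\le J_1(\Phi(\alpha))$.
\end{lemma}

\begin{proof}
By the definitions and Fubini's theorem,
\begin{equation}\label{eq:mass}
m_i:=\int_{X_i}e^{\phi_i-\phi_i^\alpha}\dd\nu_i
=Z_i\int_YA_i^\alpha e^{\psi_i^\alpha}\dd\eta
=Z_i\int_YG^\alpha\dd\eta.
\end{equation}
We apply in turn the weighted arithmetic--geometric mean inequality together
with $\sum_i\lambda_i\psi_i=0$, the bound $t\ge1+\log t$, and Jensen's
inequality:
\begin{equation}\label{eq:chain}
\begin{aligned}
E(\bphi,\bpsi)
&=\int_Y\sum_i\lambda_iZ_iA_i^\alpha e^{\psi_i}\dd\eta
\ \ge\ \Bigl(\prod_iZ_i^{\lambda_i}\Bigr)\int_YG^\alpha\dd\eta
\ =\ \prod_im_i^{\lambda_i}\\
&\ge1+\sum_i\lambda_i\log m_i
\ \ge\ 1+\sum_i\lambda_i\int_{X_i}(\phi_i-\phi_i^\alpha)\dd\nu_i.
\end{aligned}
\end{equation}
The definition of $\phi_i^\alpha$ gives $E(\Phi(\alpha))=1$.  Thus
\eqref{eq:dual} and \eqref{eq:chain} yield
\[
J_1(\bphi,\bpsi)
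\le\sum_i\lambda_i\int_{X_i}\phi_i^\alpha\dd\nu_i-1
=J_1(\Phi(\alpha)).\qedhere
\]
\end{proof}

\begin{theorem}[Continuous Dual Attainment; {\cite[Theorem~5.3]{gamage}}]
\label{thm:attainment}
For every $\epsilon>0$, the functional $J_\epsilon$ attains its supremum on
$\A_C$.  Moreover, the terms of any maximizing sequence can be replaced by
elements of $\A_C$ of no smaller value in such a way that the new sequence has
a uniformly convergent subsequence.
\end{theorem}

\begin{proof}
By scaling, assume $\epsilon=1$.  The set $K:=\Phi(\M)\subset\A_C$ is compact
by Lemma~\ref{lem:continuity}, so $J_1$ has a maximum on $K$.
Lemma~\ref{lem:comparison} replaces any element of $\A_C$ by an element of $K$
of no smaller value.  Hence the maximum on $K$ is the maximum on $\A_C$.
Applied term by term to a maximizing sequence, the same replacement gives a
sequence in $K$, which has a uniformly convergent subsequence.
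\end{proof}

\begin{remark}[Why No Estimates Are Needed]
The central step in the proof of \cite[Theorem~5.3]{gamage} is to keep the
additive constants of a maximizing sequence bounded.  Here those constants are
carried by the masses $Z_i$.  The new potentials do not involve the $Z_i$, and
\eqref{eq:mass} absorbs them in \eqref{eq:chain}, so they never have to be
bounded.  This removes the choice of gauge, H\"older's inequality, and the
bound drawn from the dual values.  Compactness is inherited from $\M$, which
removes the uniform bounds and moduli of continuity for the two transforms.
The argument also makes no assumption on the supports of $\nu_i$ and $\eta$.
\end{remark}

\section{Optimality Relations and Barycenter Density}\label{sec:optimality}

The proof of the main theorem is complete.  We now check, by the usual
verification argument, that it also yields the value duality of \cite{li} and
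the description of the optimizers in \cite{gamage}.  Let $\epsilon>0$, let
$(\bphi^*,\bpsi^*)\in\A_C$ be any maximizer, and set
\[
q_i(x,y):=e^{(\phi_i^*(x)+\psi_i^*(y)-c_i(x,y))/\epsilon},
\qquad
A_i^*(y):=\int_{X_i}e^{(\phi_i^*(x)-c_i(x,y))/\epsilon}\dd\nu_i(x).
\]

\begin{theorem}[Primal--Dual Relations; \cite{gamage,li}]\label{thm:relations}
The measures $\gamma_i^*:=q_i\xi_i$ form the unique minimizing tuple in
Definition~\ref{def:primal}, and
\[
\EBC_{\epsilon,\eta}=\epsilon+J_\epsilon(\bphi^*,\bpsi^*).
\]
The unique barycenter is $\rho\,\eta$, where the density
$\rho:=\prod_j(A_j^*)^{\lambda_j}$ is continuous and strictly positive.
\end{theorem}

\begin{proof}
We first show that $\bgamma^*$ is feasible.  For $f\in C(X_i)$, add $tf$ to
$\phi_i^*$ and differentiate $J_\epsilon$ at $t=0$.  This gives
$\int f(x)\dd\gamma_i^*=\int f\dd\nu_i$, so $\gamma_i^*$ has first marginal
$\nu_i$.  For $g\in C(Y)$ and $i\ne j$, add $tg/\lambda_i$ to $\psi_i^*$ and
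subtract $tg/\lambda_j$ from $\psi_j^*$.  This variation stays in $\A_C$ and
gives $\int g(y)\dd\gamma_i^*=\int g(y)\dd\gamma_j^*$, so the second marginals
agree.  Their densities $e^{\psi_i^*/\epsilon}A_i^*$ therefore coincide
$\eta$-a.e.\ with their weighted geometric mean, which is $\rho$.  Each
$A_j^*$ is continuous and positive, and so is $\rho$.

Now let $\bgamma$ be feasible.  Since $\log q_i$ is bounded,
\[
\KL(\gamma_i\mid\xi_i)=\KL(\gamma_i\mid\gamma_i^*)+\int\log q_i\dd\gamma_i,
\]
where both sides may be $+\infty$.  Insert this into $\mathcal F_\epsilon$.
The costs cancel, and so do the terms in $\psi_i^*$, because the $\gamma_i$
share their second marginal.  We obtain
\[
\mathcal F_\epsilon(\bgamma)
=\sum_i\lambda_i\int_{X_i}\phi_i^*\dd\nu_i
+\epsilon\sum_i\lambda_i\KL(\gamma_i\mid\gamma_i^*).
\]
The first sum equals $\epsilon+J_\epsilon(\bphi^*,\bpsi^*)$, since each
$\gamma_i^*$ has mass one.  The second is nonnegative and vanishes exactly when
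$\bgamma=\bgamma^*$.
\end{proof}

\begin{corollary}[Regularity and Uniqueness Modulo Gauge; \cite{gamage}]
Suppose that $\spt\nu_i=X_i$ for all $i$ and that $\spt\eta=Y$.  With
$\omega_i(y,y'):=\|c_i(\cdot,y)-c_i(\cdot,y')\|_\infty$, we have
\begin{align*}
|\phi_i^*(x)-\phi_i^*(x')|&\le\|c_i(x,\cdot)-c_i(x',\cdot)\|_\infty,\\
|\psi_i^*(y)-\psi_i^*(y')|&\le\omega_i(y,y')+\sum_j\lambda_j\omega_j(y,y').
\end{align*}
Every maximizer in $\A_C$ has the form $(\phi_i^*-a_i,\psi_i^*+a_i)_{i=1}^p$
for constants $a_i$ with $\sum_i\lambda_ia_i=0$.
\end{corollary}

\begin{proof}
By continuity and full support, the marginal identities $\int_Yq_i\dd\eta=1$
and $e^{\psi_i^*/\epsilon}A_i^*=\rho$ hold everywhere.  They read
\[
\phi_i^*(x)=-\epsilon\log\int_Ye^{(\psi_i^*-c_i(x,\cdot))/\epsilon}\dd\eta,
\qquad
\psi_i^*=\epsilon\sum_j\lambda_j\log A_j^*-\epsilon\log A_i^*.
\]
Both estimates follow because, for any probability measure $\mu$, the map
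$u\mapsto\epsilon\log\int e^{u/\epsilon}\dd\mu$ is $1$-Lipschitz for the
uniform norm.

By Theorem~\ref{thm:relations}, any maximizer $(\bphi,\bpsi)$ produces the
same plans, and hence the same continuous densities $q_i$.  Thus
$\phi_i^*(x)-\phi_i(x)=\psi_i(y)-\psi_i^*(y)$ for all $x$ and $y$.  Both sides
are then equal to a constant $a_i$, and admissibility forces
$\sum_i\lambda_ia_i=0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Continuous dual attainment for the fixed-reference barycenter problem follows
from the weak compactness of probability measures and the single comparison
\eqref{eq:chain}.  Value duality and the existence, uniqueness, and form of
the primal solution are then consequences.

The compact set $K$ is built from the costs, the weights, $\epsilon$, and
$\eta$.  It does not depend on the inputs $\nu_i$, so one compact set contains
a maximizer for every choice of inputs.  This may be useful in the study of
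stability and of sample-based approximations.

\begin{thebibliography}{99}

\bibitem{agueh}
Agueh, M., Carlier, G.: Barycenters in the Wasserstein space.
SIAM J. Math. Anal. 43(2), 904--924 (2011)

\bibitem{benamou}
Benamou, J.-D., Carlier, G., Cuturi, M., Nenna, L., Peyr\'e, G.: Iterative
Bregman projections for regularized transportation problems.
SIAM J. Sci. Comput. 37(2), A1111--A1138 (2015)

\bibitem{beurling}
Beurling, A.: An automorphism of product measures.
Ann. of Math. 72, 189--200 (1960)

\bibitem{chizat}
Chizat, L.: Doubly regularized entropic Wasserstein barycenters.
arXiv:2303.11844 (2023)

\bibitem{chizat-vaskevicius}
Chizat, L., Va\v{s}kevi\v{c}ius, T.: Computational guarantees for doubly
entropic Wasserstein barycenters via damped Sinkhorn iterations.
arXiv:2307.13370 (2023)

\bibitem{cuturi}
Cuturi, M.: Sinkhorn distances: Lightspeed computation of optimal transport.
In: Advances in Neural Information Processing Systems 26, pp.~2292--2300 (2013)

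\bibitem{dimarino}
Di Marino, S., Gerolin, A.: An optimal transport approach for the
Schr\"odinger bridge problem and convergence of Sinkhorn algorithm.
J. Sci. Comput. 85, 27 (2020)

\bibitem{feydy}
Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A.,
Peyr\'e, G.: Interpolating between optimal transport and MMD using Sinkhorn
divergences.  In: Proceedings of AISTATS, PMLR 89 (2019)

\bibitem{gamage}
Gamage, C.M.: Continuous dual maximizers for fixed-reference
entropy-regularized Wasserstein barycenters.  arXiv:2609.20316 (2026)

\bibitem{li}
Li, L., Genevay, A., Yurochkin, M., Solomon, J.: Continuous regularized
Wasserstein barycenters.  In: Advances in Neural Information Processing
Systems 33, pp.~17755--17765 (2020)

\bibitem{parthasarathy}
Parthasarathy, K.R.: Probability Measures on Metric Spaces.
Academic Press, New York (1967)

\end{thebibliography}

\end{document}
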